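# Shortlisting the Pareto Set with Stochastic Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vector optimization with bandit feedback, a PAC Pareto set may contain all $K$ designs. We ask how many evaluations it takes to find the $k$ designs that cover the others best, up to an error $\epsilon$. If the covering radius may also exceed the optimum by a factor of two, the answer is $\Theta(K(\beta_1\sigma/\epsilon)^2\log(k/\delta))$ for every polyhedral ordering cone in dimension $D\ge2$ and every $2\le k\le K/8$. Here $\beta_1$ is the first ordering complexity constant of Ararat and Tekin, and the hidden constants are absolute. The factor of two is sharp: below it, choosing a single design under the componentwise order can take $\Omega(K\log K)$ evaluations. With no multiplicative slack, it suffices to replace $\log(k/\delta)$ by $\log(k/\delta)+\log\log K+D$. The term $\log\log K$ is necessary already with five objectives.

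## 1 INTRODUCTION

A learner faces $K$ designs with unknown mean vectors $\mu_1,\ldots,\mu_K\in\mathbb R^D$, which are compared through a polyhedral ordering cone $C$. Each evaluation of a design reveals its mean plus noise. Ararat and Tekin (2023) introduced the gap $M(i,j)$, the length of the shortest improvement that lets design $j$ dominate design $i$. A decision-maker who can pursue only $k$ designs would like to solve

$$\text{minimize } r(S):=\max_{i\in[K]}\min_{j\in S}M(i,j)\quad\text{over } S\subseteq[K],\ 1\le|S|\le k. \tag{1}$$

We study the following question: *How many evaluations does it take to find a nearly optimal shortlist, and which property of $C$ sets the price?* Section 1.1 places the question in the literature, and Section 1.2 describes our answer.

### 1.1 Motivation

Ordering cones were brought into pure exploration largely because the usual Pareto set is too big to act on. Yet the success condition of Ararat and Tekin (2023) does not limit the size of the output. It requires $r(S)\le\epsilon$ and that every returned design be nearly Pareto optimal. Problem (1) fixes the size and asks for the best radius.

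**Example 1.1.** Their radiotherapy example has means $(0.8,-0.3)$, $(0.9,-0.5)$, $(0,0)$ and $(1,-1)$. All four are Pareto optimal under the componentwise order. As one-element lists they have radii $0.3$, $0.5$, $1$ and $1$, so (1) singles out the first treatment.

For $D=k=1$, problem (1) is best arm identification. Uniform sampling solves it with $O(K\epsilon^{-2}\log(K/\delta))$ evaluations, and median elimination removes the $\log K$ (Even-Dar et al., 2006). Selecting the $k$ best scalar arms costs $\Theta(K\epsilon^{-2}\log(k/\delta))$ (Kalyanakrishnan et al., 2012). Cheu et al. (2017) remove the $\log K$ for skylines, where one objective is noisy and the other is a known ranking.

With several noisy objectives, the guarantees we know of retain the $\log K$ of a union bound over designs (Auer et al., 2016; Ararat and Tekin, 2023; Kone et al., 2023; Karagözlü et al., 2024). Kone et al. (2023) consider returning any $k$ nearly optimal arms and, separately, returning a cover of unrestricted size. They leave open how much the covering relaxation saves. Small sets of arms also appear in regret minimization (Davoodi and Maghsudi, 2025; Gutowski et al., 2026) and in choosing a few arms that jointly serve many objectives (Xue et al., 2026). For known means, problems like (1) are classical (Vassilvitskii and Yannakakis, 2005). We know of no bound for (1) under noise that improves on uniform sampling.

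### 1.2 Contributions

Let $r_k$ be the optimal value of (1). We seek lists with $r(S)\le\kappa r_k+\epsilon$.

First, we determine the sample complexity for every $\kappa\ge2$ and every cone, up to absolute constants (Theorems 4.1(i) and 5.4). The cone enters exactly through $\beta_1^2$. The worst-case lower bound of Ararat and Tekin (2023) involves their other constant $\beta_2$, which can be much smaller.

Second, we show that $\kappa=2$ is a threshold (Theorem 4.1(iii)). With $k,\delta,\sigma$ and a small $\epsilon$ fixed, the worst-case cost over all dimensions is of order $K$ for $\kappa\ge2$ and of order $K\log K$ for every $\kappa<2$.

Third, for $\kappa=1$ and fixed $D$, we reduce the overhead of uniform sampling from $\log K$ to $\log\log K$ (Theorem 5.6). This is optimal in the worst case over cones when $D\ge5$ (Theorem 4.1(ii)).

Our results concern evaluations only, and the algorithms enumerate lists of size $k$. All proofs are in Appendix A.

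## 2 THE ORDERING CONE

Norms and distances are Euclidean, $B(x,s)$ is a closed ball, and logarithms are natural. The cone $C=\{x: w_n^{\mathsf T}x\ge0,\ n\in[N]\}$ is pointed and solid, with unit facet normals $w_n$ and dual cone $C^+$. Put

$$\alpha_n:=\max_{u\in B(0,1)\cap C}w_n^{\mathsf T}u,\qquad \rho(x):=\min\{\|u\|:u\in C,\ u-x\in C\}.$$

In this notation, the gaps and the first constant of Ararat and Tekin (2023, Sections 2 and 4) are

$$M(i,j)=\rho(\mu_i-\mu_j),\qquad m(i,j)=\min_{n}\frac{(w_n^{\mathsf T}(\mu_j-\mu_i))^+}{\alpha_n},\qquad \beta_1=\sup_{x\notin C}\frac{\rho(-x)}{d(x,C)}.$$

The suboptimality of design $i$ is $\Delta_i^*=\max_{j\in P^*}m(i,j)$, where $P^*$ is the Pareto set.

**Lemma 2.1.** (i) The function $\rho$ is sublinear and vanishes exactly on $-C$, and $\max_{\|x\|=1}\rho(x)=\beta_1$. In particular, $\rho$ is $\beta_1$-Lipschitz and $M$ satisfies the triangle inequality.

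(ii) For every $n$, we have $1/\alpha_n\le\beta_1$.

(iii) If $C\supseteq\mathbb R^D_+$, then $\rho(x)=\max\{w^{\mathsf T}x:w\in C^+,\ \|w\|\le1\}$ and $\beta_1=1$.

Ararat and Tekin (2023, Theorem 2.4) prove that $\beta_2\le1/\min_n\alpha_n$. By (ii), their ordering complexity $\max\{\beta_1,\beta_2\}$ therefore equals $\beta_1$.

**Example 2.2.** Let $C=\{x:x_n\ge|x_1|,\ n=2,\ldots,D\}$. The coordinate vectors $e_2,\ldots,e_D$ lie in $C$, which gives $\beta_2\le\sqrt2$. If $u$ and $u-e_1$ both lie in $C$, then $u_n\ge1/2$ for all $n\ge2$. Hence $\beta_1\ge\sqrt{D-1}/2$.

## 3 SHORTLIST IDENTIFICATION

An evaluation of design $i$ returns $\mu_i+Y$. The noise vectors are independent, centered, identically distributed for each design, and norm-subgaussian: $\mathbb P\{\|Y\|\ge s\}\le2e^{-s^2/(2\sigma^2)}$ for all $s\ge0$. The learner knows $C$ and $\sigma$, and may sample and stop adaptively. Throughout, $K\ge64$, $k\in[K]$, $0<\delta\le1/16$ and $0<\epsilon\le\beta_1\sigma$. A *list* is a nonempty set of at most $k$ designs.

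**Definition 3.1** (Success condition). Let $\kappa\ge1$. A random list $S$ is a *$\kappa$-approximate $(\epsilon,\delta)$-PAC shortlist* if, with probability at least $1-\delta$, (i) $r(S)\le\kappa r_k+\epsilon$, and (ii) $\Delta_j^*\le\epsilon$ for all $j\in S$.

Let $T_\kappa$ be the infimum of the worst-case expected number of evaluations, over all algorithms that meet this condition on every instance. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 4 LOWER BOUNDS

**Theorem 4.1.** Let $k\le K/8$.

(i) For every cone with $D\ge2$, every $\kappa\ge1$ and every $k\ge2$,
$$T_\kappa=\Omega\big(K(\beta_1\sigma/\epsilon)^2\log(k/\delta)\big).$$

(ii) For every $D\ge5$ and every $K$, there is a cone $C\supseteq\mathbb R^D_+$ for which
$$T_1=\Omega\big(K(\sigma/\epsilon)^2[\log\log K+\log(1/\delta)]\big).$$

(iii) For every $\kappa\in[1,2)$, there is $c_\kappa>0$ such that, for $C=\mathbb R^D_+$, $D\ge1/c_\kappa$ and $\epsilon\le c_\kappa\sigma$,
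$$T_\kappa\ge c_\kappa K(\sigma/\epsilon)\min\{D,\log K\}.$$

Each construction hides many exceptional designs, none of which the learner can afford to overlook. Part (i) hides about $k$ of them, in the spirit of Kalyanakrishnan et al. (2012). In the other parts, the choice of a *single* design depends on all the hidden ones. There are about $\log K$ of these in (ii), and up to exponentially many in $D$ in (iii).

The following lemma handles all three cases. Fix a base instance. A *plant* replaces the reward law $\nu$ of one design by a law $\nu'$ with $\mathrm{KL}(\nu\|\nu')\le d_0$. A set of plants on distinct designs defines an instance. Suppose that for each list and each plant we have declared whether the list *misses* the plant.

**Lemma 4.2.** Let $I$ be a random set of $b$ plants on distinct designs, let $o$ be a uniform element of $I$, and let $J=I\setminus\{o\}$. Assume the following.

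- (a) On each of the instances $I$ and $J$, a list satisfying Definition 3.1(i) misses no plant of that instance.
- (b) Given $J$, each list that misses no plant of $J$ misses $o$ with probability at least $1/2$.
- (c) Given $J$, each design carries $o$ with probability at most $8/K$.

Then $T_\kappa\ge K\log(b/\delta)/(40d_0)$.

## 5 ALGORITHMS AND THEIR SAMPLE COMPLEXITY

Rescale the rewards so that $\epsilon=80\beta_1$. A *batch* consists of $\lceil32\sigma^2\rceil$ evaluations of one design, which is $O((\beta_1\sigma/\epsilon)^2)$ in the original units. Put $\delta'=\delta/8$ and $L=\lceil\log(8k/\delta')\rceil$. Ties are broken in a fixed order. An algorithm that runs out of options returns an arbitrary answer.

**Lemma 5.1.** The average $x$ of $\ell$ batches of design $i$ satisfies $\mathbb P\{\|x-\mu_i\|\ge s\}\le2e^{-\ell s^2}$ for all $s\ge0$.

### 5.1 Audited estimates

We check an estimate only when we are about to use it, with tests of increasing size as in Grossman and Moshkovitz (2016). For a given design, let $x^{(t)}$ be the average of the first $4^tL$ batches of a fresh stream. Its *estimate* is $x^{(0)}$. Let $t_{\max}\ge0$ be the least integer with $4^{t_{\max}}L\ge\log(4K/\delta')$. For $t=1,\ldots,t_{\max}$, step $t$ of the *audit* computes $x^{(t)}$ and *rejects* the design if

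$$\|x^{(t)}-x^{(t-1)}\|>2\cdot2^{-(t-1)/2}.$$

A design that no step would reject is *accepted*. Acceptance is a property of the stream, whether or not the audit is run.

A *sweep* computes a fresh estimate of every design. A *search* takes an ordered family of lists and returns the first one that consists of accepted designs, if there is one.

**Lemma 5.2.** (i) Each design is rejected with probability at most $\delta'/(2k)$.

(ii) For each design, the probability that it is accepted and its estimate has error greater than $8$ is at most $\delta'/(2K)$.

(iii) If the searches on a sweep return $O(k\sqrt K\log(K/\delta))$ designs in expectation, then the sweep and the searches can be carried out with $O(K\log(k/\delta))$ batches in expectation.

The next lemma secures Definition 3.1(ii), using a scalarization in the style of Pascoletti and Serafini (1984).

**Lemma 5.3** (Polishing). With $O(K\log(k/\delta))$ batches in expectation, any list $S$ can be turned into a list $S'$ such that, with probability at least $1-2\delta'$, we have $r(S')\le r(S)+9\beta_1$ and $\Delta_j^*\le16\beta_1$ for all $j\in S'$.

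### 5.2 Shortlists within a factor of two

Algorithm 1 builds a core $Q$ of roughly $k\sqrt K$ designs that covers all designs at radius about $r_k$. It then covers the core by $k$ designs. All accesses to accepted designs are made through searches.

**Algorithm 1** (Farthest-first shortlisting)

1. Take two sweeps, with estimates $x_i$ and $y_i$ and accepted sets $X$ and $Y$. Write $\hat M(i,j)=\rho(y_i-x_j)$ and $\hat M(i,Q)=\min_{j\in Q}\hat M(i,j)$. Let $\mathcal N(i)$ denote the $\lceil\sqrt K\rceil$ designs $j\in X$ with the smallest $\hat M(i,j)$, or all of $X$ if it has fewer elements.
2. Put each design in $F$ independently with probability $\min\{1,\log(K/\delta')/\sqrt K\}$. Set $Q=F\cap X$.
3. Repeat $k$ times: pick the $i\in Y$ that maximizes $\hat M(i,Q)$, and add $\mathcal N(i)$ to $Q$.
4. Find the list $S\subseteq X$ that minimizes $\max_{i\in Q}\min_{j\in S}\rho(x_i-x_j)$.
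5. Polish $S$ and return it.

**Theorem 5.4.** Algorithm 1 returns a $2$-approximate $(\epsilon,\delta)$-PAC shortlist with $O(K(\beta_1\sigma/\epsilon)^2\log(k/\delta))$ evaluations in expectation.

Step 3 adapts the traversal of Gonzalez (1985) to the asymmetric gap $M$. As long as some design is poorly covered, each pick adds a new member of an optimal list to the core. The picks share one sweep, and the run can change only if one of $k$ particular designs is rejected. This is the stability property of compression schemes (Bousquet et al., 2020), and it replaces the union bound over $K$ designs.

For means in a unit ball, a net gives $r_k\le\epsilon/4$ with $k\le(1+8\beta_1/\epsilon)^D$. Run with accuracy $\epsilon/2$, Algorithm 1 then returns a PAC Pareto set in the original sense of Ararat and Tekin, at a cost linear in $K$.

### 5.3 Shortlists without multiplicative slack

We solve a more general problem. Let $H$ be a finite, linearly ordered set of hypotheses, where $h\in H$ specifies a nonempty set $A_{h,i}\subseteq\mathbb R^D$ for each design $i$. Call $h$ *$a$-valid* if $d(\mu_i,A_{h,i})\le a$ for all $i$. Finding a valid hypothesis resembles the noisy evaluation of a DNF formula, which Kenyon and King (1994) studied in terms of width. Here every hypothesis may constrain all $K$ designs.

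**Algorithm 2** (Weighted halving). Put $\ell=\lceil\log(3K^2|H|/\delta')\rceil$ and $\Lambda=4D+\lceil\log(56\ell^3/\delta')\rceil$.

1. *Prune.* Select each design independently with probability $1/\ell$, and average $\ell$ batches of each selected design. Let $H_0$ consist of those $h$ for which the average of every selected design $i$ is within distance $1$ of $A_{h,i}$. Write
$$V_i^a(x)=\{h\in H_0:d(x,A_{h,i})>a\}.$$

2. *Weigh.* Let $y_i$ be the average of one fresh batch of design $i$. Put $\theta_i(z)=\frac12e^{-2D\|z-y_i\|}$, and let $\nu_i$ be the probability measure with density proportional to $\theta_i$. Among distributions $\pi$ on $H_0$, let $\pi_0$ maximize $\sum_i\int\log\pi(V_i^4(z))\,\nu_i(dz)$, and define
$$s_i(\pi)=\int\frac{\pi(V_i^4(z))}{\pi_0(V_i^4(z))}\,\nu_i(dz).$$
Both integrals run over those $z$ with $V_i^4(z)\ne\emptyset$.

3. *Halve.* Let $x_{i,t}$ be the average of the first $\Lambda+2t$ batches of a fresh stream of design $i$, shared by all rounds. Set $G=H_0$ and repeat the following round until $G$ is empty.
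   - Let $U$ consist of the first $\lceil|G|/2\rceil$ elements of $G$, and let $\pi$ be uniform on $U$.
   - For each $i$, let $t_i$ be the least integer $t\ge0$ with
$$e^t\theta_i(x_{i,t})\ge s_i(\pi)+K\pi_0(V_i^3(x_{i,t})). \tag{2}$$
   - Let $U'=U\setminus\bigcup_iV_i^5(x_{i,t_i})$. If $|U'|<|U|/2$, delete $U\setminus U'$ from $G$. Otherwise, *record* a uniform element of $U'$, and delete it and all later hypotheses from $G$.

4. Return the last recorded hypothesis.

**Proposition 5.5.** Algorithm 2 uses $O(K[D+\log(1/\delta)+\log\log(K|H|)])$ batches in expectation. If $h^*$ is $0$-valid, then with probability at least $1-3\delta'$ the output is $6$-valid and comes no later than $h^*$.

The rounds follow the halving principle (Littlestone, 1988), and $\pi_0$ is a log-optimal design in the manner of Kiefer and Wolfowitz (1960). The key point is that this one distribution controls both kinds of error. The first term on the right of (2) keeps invalid hypotheses from being recorded, and the second protects $h^*$. When the estimates are accurate, both terms are polynomial in $\ell$ on average over designs, and we pay only for their logarithms.

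**Theorem 5.6.** For every cone,
$$T_1=O\Big(K(\beta_1\sigma/\epsilon)^2\min\big\{\log(K/\delta),\ \log(k/\delta)+\log\log K+D\big\}\Big).$$

**Remark 5.7.** Consider the worst case over cones $C\supseteq\mathbb R^D_+$, with $D\ge5$ and $k\le K/8$. For fixed $D$, Theorem 4.1(i,ii) shows that this bound is tight in $K,k,\delta,\epsilon$ and $\sigma$. For a fixed, sufficiently large ratio $\sigma/\epsilon$, part (iii) shows that it is also tight in $D$.

## 6 CONCLUSIONS

The constant $\beta_1$ sets the exact cone-dependent price of a short list, and a factor of two in the radius is the least slack that makes the cost linear in $K$ in all dimensions. Two gaps remain. The cone in Theorem 4.1(ii) depends on $K$, and we do not know whether $\log\log K$ is needed for a fixed cone such as $\mathbb R^5_+$. Also, the term $D$ carries the factor $(\sigma/\epsilon)^2$ in our upper bound but only $\sigma/\epsilon$ in our lower bound.

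## A SUPPLEMENTAL PROOFS

### A.1 Proof of Lemma 2.1

(i) The function $\rho$ is finite because $C$ is solid, and sublinear because $C$ is a convex cone. Its zero set is $-C$ by definition. Let $\beta'$ be its maximum on the unit sphere. Since $d(-x,C)\le\|x\|$, we have $\beta'\le\beta_1$. Conversely, if $p$ is the point of $C$ nearest to $x$, then $\rho(-x)\le\rho(p-x)+\rho(-p)\le\beta' d(x,C)$.

(ii) If $u\in C$ and $u-w_n\in C$, then $1\le w_n^{\mathsf T}u\le\alpha_n\|u\|$. Hence $1/\alpha_n\le\rho(w_n)\le\beta_1$.

(iii) If $u-x\in C$ and $w\in C^+\cap B(0,1)$, then $\|u\|\ge w^{\mathsf T}u\ge w^{\mathsf T}x$. The projection $u$ of $x$ onto $C^+$ lies in $C^+\subseteq\mathbb R^D_+\subseteq C$, and it satisfies $u-x\in C$ and $u^{\mathsf T}x=\|u\|^2$. So equality is attained. The formula gives $\beta_1=1$ by (i). ∎

### A.2 Proof of Lemma 4.2

We use a standard change of measure (cf. Kaufmann et al., 2016). Consider a correct algorithm with worst-case expected cost $T<\infty$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(J,o)$ and the run, when the algorithm is run on $J$ and on $I$, respectively. Under $\mathbb P$, the run is independent of $o$ given $J$. By (c), the design carrying $o$ is evaluated at most $8T/K$ times in expectation. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le8d_0T/K$.

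Let $E$ be the event that the output misses $o$ and no other plant of $I$. By (a) and (b), $\mathbb P(E)\ge(1-\delta)/2\ge15/32$. Under $\mathbb Q$, the run is independent of $o$ given $I$, so (a) gives $\mathbb Q(E)\le\delta/b$. By data processing and $b/\delta\ge16$,

$$\frac{8d_0T}{K}\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2\ge\frac15\log\frac b\delta.\qquad∎$$

### A.3 Proof of Theorem 4.1

Since $D\ge2$ and $C$ is closed and pointed, there is $v\notin C\cup(-C)$. Then $\rho(v)>0$ and $\rho(-v)>0$. Translating clusters of designs by distinct large multiples of $v$ therefore makes all gaps between clusters as large as we wish.

**(i)** Let $b=\lfloor(k+1)/3\rfloor\ge k/4$. Form $2b-1$ groups of $\lfloor K/(2b-1)\rfloor$ designs. The designs of a group share one mean, and the groups are far apart as above. Leftover designs copy the base law of the first group and are never planted.

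By Lemma 2.1, there is $x$ with $\|x\|=2\epsilon/\beta_1$ and $\rho(x)=2\epsilon$. All noise is one-dimensional Gaussian along $x$, with variance $\sigma^2$. A plant adds $x$ to a mean, so $d_0=2\epsilon^2/(\beta_1\sigma)^2$. To draw $I$, choose $b$ groups uniformly and plant a uniform design in each. A list misses a plant if it omits the planted design.

Both $I$ and $J$ have at most $3b-1\le k$ distinct means, so $r_k=0$. A planted design $i$ has $M(i,j)\ge2\epsilon$ for all $j\ne i$, which proves (a). Given $J$, the plant $o$ is uniform over $b$ groups, which contain at least $K/4\ge2k$ designs. This proves (b) and (c). Lemma 4.2 gives the result, since $\log(b/\delta)\ge\frac12\log(k/\delta)$.

**Conventions for (ii) and (iii).** We add $k-1$ noiseless designs, far from one another and from the main construction. A successful list must consist of these and exactly one other design, and its radius is that of this design within the main construction. Some designs will be called *candidates*. A list that does not consist of the $k-1$ added designs and one candidate is declared to miss every plant.

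**(ii)** *The cone.* Let $\bar e=(1,\ldots,1)/\sqrt D$. Let $\Gamma$ be the circular cone with axis $\bar e$ and half-angle $\phi$, chosen so small that $\Gamma\subseteq\mathbb R^D_+$ and $\cos\phi>1/2$. For nonzero $h\perp\bar e$, the maximum of $w^{\mathsf T}h$ over $\Gamma\cap B(0,1)$ is $\|h\|\sin\phi$. It is attained only at

$$w(h)=\bar e\cos\phi+\frac{h}{\|h\|}\sin\phi,$$

which spans an extreme ray of $\Gamma$.

Let $b=\lfloor\log_4(K/4)\rfloor\ge2$. Take two orthogonal planes in $\bar e^\perp$, and vectors $p$ and $q$ of norm $1/\sqrt2$ in the first and second plane. For $c\in[2b-1]$, choose distinct vectors $p_c$ in the first plane, of norm $1/\sqrt2$ and within $0.01$ of $p$. For the subsets $A\subseteq[2b-1]$ of size $b-1$, choose distinct vectors $q_A$ near $q$ in the same way. Each $p_c+q_A$ is then a unit vector. Let $C^+$ be generated by

- the vectors $w(p_c+q_A)$ with $c\in A$,
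- the vectors $w(\pm(p+p_c+q))$ for all $c$, and
- $D$ linearly independent interior vectors of $\Gamma$.

Its dual $C$ is a polyhedral ordering cone containing $\mathbb R^D_+$.

By Lemma 2.1(iii), every nonzero $h\perp\bar e$ satisfies $\rho(h)\le\|h\|\sin\phi$, with equality exactly when $w(h)$ is one of the generators. The unit vectors $p_c+q_A$ are distinct. None is parallel to a vector $p+p_{c'}+q$, whose components in the two planes have unequal norms. Hence $\rho(p_c+q_A)=\sin\phi$ if $c\in A$, and $\rho(p_c+q_A)<\sin\phi$ otherwise.

*The designs.* Let $R$ be large. Group $c$ has $\lfloor K/(4b-2)\rfloor$ designs with mean $Rp_c$. Candidate $A$ has mean $-Rq_A$, and there are at most $4^b\le K/4$ candidates. The remaining designs, of which there is at least one, are *anchors* with mean $-R(p+q)$.

Noise is Gaussian along $\bar e$ with variance $\sigma^2$. A plant adds $2\epsilon\bar e$, so $d_0=2\epsilon^2/\sigma^2$. Draw $I$ as in (i). Candidate $A$ misses a plant if the plant's group belongs to $A$.

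*The radii.* For large $R$, there are three cases.

- A candidate that misses no plant has radius at most $R\sin\phi$. Its gap from the groups in $A$ is exactly $R\sin\phi$. For the other groups, the strict inequality above absorbs the shift $2\epsilon$. Anchors and candidates lie within distance $0.72R$ of it.
- A candidate $A$ that misses a plant in group $c$ has radius at least $R\sin\phi+2\epsilon\cos\phi>R\sin\phi+\epsilon$. This follows by testing against $w(p_c+q_A)$.
- A group design or an anchor has radius at least $1.5R\sin\phi-2\epsilon$, because $\|p+p_c+q\|>1.5$.

Under both $I$ and $J$, some candidate misses no plant, so (a) holds. Given $J$, the plant $o$ is uniform over $b$ groups containing at least $K/8$ designs, so (c) holds. If $A$ misses no plant of $J$, it contains $b-1$ of these $b$ groups, so (b) holds. Lemma 4.2 gives the result.

**(iii)** Here $\rho(x)=\|x^+\|$. Choose $\gamma\in(0,1)$ with $g:=2-\kappa\sqrt{1+3\gamma}>0$. Put $\lambda=2\epsilon/g$, $a=\lceil4^{1/\gamma}\rceil$ and $s=\lfloor(D-1)/a\rfloor$. A small $c_\kappa$ ensures $s\ge1$ and $\lambda\le\sigma/4$.

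At most $2^sa^{s-\gamma s}$ words in $[a]^s$ agree with a given word in more than $\gamma s$ places. Greedy selection thus gives at least $2^s$ words with pairwise agreement at most $\gamma s$. Let $b+1=\min\{2^s,\lfloor K/8\rfloor\}$. Encoding $b+1$ of these words gives sets $A_0,\ldots,A_b\subseteq[D-1]$ of size $s$ with pairwise intersections at most $\gamma s$.

Candidate $j\in\{0,\ldots,b\}$ is noiseless, with mean $\lambda s^{-1/2}\mathbf 1_{[D-1]\setminus A_j}+3\lambda e_D$. The remaining designs, at least $3K/4$ of them, form a *pool* and always return $0$.

A plant of *type* $j$ gives a pool design the mean $x_j=2\lambda s^{-1/2}\mathbf 1_{A_j}$. The design returns $x_j/\omega$ with probability $\omega=2\lambda/\sigma\le1/2$, and $0$ otherwise. Its noise is bounded by $\sigma$ and hence norm-subgaussian. We may take $d_0=-\log(1-\omega)\le8\epsilon/(g\sigma)$.

To draw $I$, place $b$ distinct types on $b$ distinct pool designs, uniformly. Candidate $j$ misses exactly the plants of type $j$.

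The gap from a plant of type $j'$ to candidate $j$ is $\lambda\sqrt{1+3|A_j\cap A_{j'}|/s}$. Gaps between candidates are at most $\lambda$, and candidates dominate the unplanted pool designs. So a candidate has radius at most $\lambda\sqrt{1+3\gamma}$ if its type is absent, and radius $2\lambda$ otherwise. A pool design has radius at least $3\lambda$.

Some type is always absent, and $\kappa\lambda\sqrt{1+3\gamma}+\epsilon=2\lambda-\epsilon$, so (a) holds. Given $J$, the plant $o$ has one of the two absent types and sits on an unplanted pool design, both uniformly. This gives (b) and (c). Since $\log(b/\delta)$ is at least a $\kappa$-dependent multiple of $\min\{D,\log K\}$, Lemma 4.2 completes the proof. ∎

### A.4 Proofs of Lemmas 5.1–5.3

**Lemma 5.1.** For independent centered vectors in a Hilbert space and $\lambda,a>0$, Pinelis (1994, Theorem 3.1) gives

$$\mathbb P\Big\{\Big\|\sum_{t\le n}Y_t\Big\|\ge a\Big\}\le2e^{-\lambda a}\prod_{t\le n}\mathbb E\big[e^{\lambda\|Y_t\|}-\lambda\|Y_t\|\big].$$

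We have $e^x-x\le\cosh2x$ for $x\ge0$. For $j\ge1$, we also have $\mathbb E\|Y_t\|^{2j}\le2(2\sigma^2)^jj!$ and $(2j)!\ge2(j!)^2$. So each factor is at most $e^{8\lambda^2\sigma^2}$. Taking $a=ns$ and $\lambda=s/(16\sigma^2)$ gives the bound $2e^{-ns^2/(32\sigma^2)}$. ∎

**Lemma 5.2.** For a design with mean $\mu$, the event $B_t=\{\|x^{(t)}-\mu\|>2^{-t/2}\}$ has probability at most $2e^{-2^tL}$. Rejection at step $t$ implies $B_{t-1}\cup B_t$. The probability of rejection is thus at most $4e^{-L}$, which proves (i).

An accepted design has $\|x^{(0)}-x^{(t_{\max})}\|\le2/(1-2^{-1/2})<7$. Moreover, $\|x^{(t_{\max})}-\mu\|>1$ with probability at most $\delta'/(2K)$. This proves (ii).

For (iii), let $W_i=4^tL$ if design $i$ is first rejected at step $t$, and $W_i=0$ if it is accepted. Then

$$\mathbb EW_i\le\sum_{t\ge1}4^{t+1}Le^{-2^{t-1}L}=O(Le^{-L})=O(L/k).$$

To run a search, take the first list with no member known to be rejected. Audit its members in lockstep, reusing completed steps, and abandon the list at the first rejection. An attempt abandoned because of design $i$ costs at most $kW_i$ batches, and each design causes this at most once. The sweep and all abandoned attempts therefore cost $O(KL)$ in expectation.

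Each distinct returned design costs $O(\log(K/\delta))$ batches. If $k/\delta\ge K^{1/4}$, then even $K$ such designs cost only $O(K\log(k/\delta))$. Otherwise, their expected total cost is $O(K^{3/4}\log^2K)=O(K)$. ∎

**Lemma 5.3.** For $j\in S$, let $c_j$ be the average of $L$ fresh batches of design $j$, and put

$$\varphi_j(x)=\min_n w_n^{\mathsf T}(x-c_j)/\alpha_n.$$

This function is $\beta_1$-Lipschitz by Lemma 2.1(ii). Take a new sweep with estimates $z_i$, and search for the accepted design $j'$ with the largest $\varphi_j(z_{j'})$. Replace $j$ by $j'$ if $\varphi_j(z_{j'})\ge0$, and keep $j$ otherwise.

Let $i_j$ maximize $\varphi_j(\mu_i)$ over $i\in[K]$. It is independent of the sweep. With probability at least $1-2\delta'$, every $c_j$ has error at most $1$, every $i_j$ is accepted, and every accepted estimate has error at most $8$. On this event, $\varphi_j(\mu_{i_j})\le\varphi_j(z_{j'})+8\beta_1$.

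If $j$ is replaced, then $z_{j'}-c_j\in C$, so $M(j,j')\le9\beta_1$. Also $\varphi_j(\mu_{j'})\ge\varphi_j(\mu_{i_j})-16\beta_1$. If $j$ is kept, then $\varphi_j(\mu_{i_j})<8\beta_1$ and $\varphi_j(\mu_j)\ge-\beta_1$.

In both cases, the resulting design $j''$ maximizes $\varphi_j$ over the means up to $16\beta_1$. Whenever $m(j'',i)>0$, the formula for $m$ gives $\varphi_j(\mu_i)\ge\varphi_j(\mu_{j''})+m(j'',i)$. Hence $\Delta^*_{j''}\le16\beta_1$. The radius bound follows from the triangle inequality. ∎

### A.5 Proof of Theorem 5.4

The searches in Steps 2–4 return at most $|F|+k(\lceil\sqrt K\rceil+2)$ designs. The cost bound follows from Lemmas 5.2(iii) and 5.3.

For correctness, fix an optimal list $S^*$. Define $\tilde y_i=y_i$ if $i\in Y$. Otherwise, let $\tilde y_i$ be an independent draw from the law of $y_i$ conditioned on acceptance. The conditional law of $\tilde y_i$ is the same in both cases, so the family $(\tilde y_i)$ is independent of the set $Y$.

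The *ideal run* executes Steps 2 and 3 with $\tilde y$ in place of $y$ and $[K]$ in place of $Y$. It is independent of $Y$, so its $k$ picks all lie in $Y$ with probability at least $1-\delta'/2$. In that case, induction on the picks shows that the real and ideal runs coincide. From now on, $\hat M$ and $\mathcal N$ refer to the ideal run.

Outside a further event of probability at most $3\delta'$, the following hold:

- $S^*\subseteq X$;
- all $x_j$ with $j\in X$, and all $\tilde y_i$, have error at most $8$;
- $F$ meets every $\mathcal N(i)$ that has size $\lceil\sqrt K\rceil$.

The first two statements follow from Lemma 5.2. The third holds because $F$ is independent of the sets $\mathcal N(i)$. With $\tau=16\beta_1$, we then have $|\hat M(i,j)-M(i,j)|\le\tau$ for all $i\in[K]$ and $j\in X$.

We claim that the final core satisfies $\max_i\hat M(i,Q)\le r_k+\tau$. Suppose not. Since the core only grows, each pick $i$ had $\hat M(i,Q)>r_k+\tau$ when it was made. Some $j\in S^*$ has $\hat M(i,j)\le r_k+\tau$. This $j$ was not yet in $Q$, and $\hat M(i,j)$ is smaller than $\hat M(i,j')$ for every $j'\in F\cap X$.

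The set $\mathcal N(i)$ either equals $X$ or contains a member of $F\cap X$, so $j\in\mathcal N(i)$. Each of the $k$ picks thus adds a new member of $S^*$. Hence $Q\supseteq S^*$, which contradicts the supposition.

It follows that $r(Q)\le r_k+2\tau$. In Step 4, the list $S^*$ has value at most $r_k+\tau$, so $\max_{i\in Q}\min_{j\in S}M(i,j)\le r_k+2\tau$. The triangle inequality gives $r(S)\le2r_k+64\beta_1$.

After polishing, the radius is at most $2r_k+73\beta_1\le2r_k+\epsilon$, and all suboptimality gaps are at most $\epsilon$. The total failure probability is less than $6\delta'<\delta$. ∎

### A.6 Proof of Proposition 5.5

*Pruning.* Say that Step 1 succeeds if all its averages have error at most $1$ and no $h\in H_0$ has more than $\ell^2$ designs with $d(\mu_i,A_{h,i})>2$. If $h$ has more than $\ell^2$ such designs, then none is selected with probability at most $e^{-\ell}$. Any that is selected and accurately estimated removes $h$. So Step 1 fails with probability at most $(2K+|H|)e^{-\ell}\le\delta'/K$.

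Put $u_i=\pi_0(V_i^2(\mu_i))$. On success, $H_0$ contains every $0$-valid hypothesis and $\sum_iu_i\le\ell^2$. Since $\sum_iu_i\le K$ always, we have $\mathbb E\sum_iu_i\le\ell^2+1$.

*Two inequalities.* The objective in Step 2 is a finite sum $\sum_V\lambda_V\log\pi(V)$ over nonempty $V\subseteq H_0$, where $\lambda_V\ge0$ and $\sum_V\lambda_V\le K$. A maximizer exists, and $\pi_0(V)>0$ whenever $\lambda_V>0$. The derivative at $\pi_0$ toward any distribution $\pi$ is nonpositive, which gives

$$\sum_is_i(\pi)\le K. \tag{3}$$

Under $\nu_i$, the distance to $y_i$ has a Gamma law with mean $1/2$, so $\nu_i(B(y_i,1))\ge1/2$. Comparing densities under translation gives $\nu_i(B(x,1))\ge\theta_i(x)$ for every $x$. For $z\in B(x,1)$, we have $V_i^5(x)\subseteq V_i^4(z)\subseteq V_i^3(x)$. Restricting the integral that defines $s_i$ to this ball yields, for all $x$ and $\pi$,

$$\theta_i(x)\,\pi(V_i^5(x))\le s_i(\pi)\,\pi_0(V_i^3(x)). \tag{4}$$

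Each round deletes at least a quarter of $G$, so there are at most $4\ell$ rounds. Write $\xi_{i,t}=\|x_{i,t}-\mu_i\|$. For the next two parts, condition on Steps 1 and 2, with Step 1 successful.

*The hypothesis $h^*$ is not refuted.* Let $s_i^*$ be the value of $s_i$ at the point mass on $h^*$. Suppose that $h^*\in V_i^5(x_{i,t})$ for some $t$ satisfying (2) in some round. Then $\xi_{i,t}>1$. By (4) and (2),

$$\theta_i(x_{i,t})\le s_i^*\,\pi_0(V_i^3(x_{i,t}))\le s_i^*\,e^t\theta_i(x_{i,t})/K,$$

so $e^{-t}\le s_i^*/K$. By Lemma 5.1 and (3), the probability that this ever happens is at most

$$\sum_i\ \sum_{t:\,e^{-t}\le s_i^*/K}2e^{-\Lambda-2t}\le4e^{-\Lambda}\sum_i\frac{s_i^*}{K}\le\delta'.$$

Otherwise, $h^*$ leaves $G$ only when a hypothesis no later than $h^*$ is recorded. All subsequent records come earlier still.

*Recorded hypotheses are $6$-valid.* Fix a round. If $h\in U'$ is not $6$-valid, then for some $i$ we have $h\in V_i^6(\mu_i)$ and $h\notin V_i^5(x_{i,t_i})$. This forces $\xi_{i,t_i}>1$. By (4) at $x=\mu_i$, and then by (2),

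$$\pi(V_i^6(\mu_i))\le\frac{s_i(\pi)u_i}{\theta_i(\mu_i)}\le u_ie^{t_i}\frac{\theta_i(x_{i,t_i})}{\theta_i(\mu_i)}\le u_ie^{t_i+2D\xi_{i,t_i}}.$$

So in every round, the members of $U'$ that are not $6$-valid have $\pi$-mass at most $\sum_iu_iZ_i$, where

$$Z_i=\sum_{t\ge0}e^{t+2D\xi_{i,t}}\,\mathbf 1\{\xi_{i,t}>1\}.$$

Put $n=\Lambda+2t\ge4D$. For $s\ge1$, Lemma 5.1 gives $\mathbb P\{\xi_{i,t}>s\}\le2e^{-ns}$. Hence

$$\mathbb E\big[e^{2D\xi_{i,t}}\mathbf 1\{\xi_{i,t}>1\}\big]\le2e^{2D-n}+\int_1^\infty4De^{(2D-n)s}\,ds\le4e^{2D-n},$$

and $\mathbb EZ_i\le7e^{2D-\Lambda}$. A record is drawn only when $\pi(U')\ge1/2$. The probability that some record is not $6$-valid is therefore at most $4\ell\cdot2\cdot\ell^2\cdot7e^{2D-\Lambda}\le\delta'$. Together with the previous parts, this proves correctness.

*Cost.* We no longer condition. Steps 1 and 2 use at most $2K$ batches in expectation. Let $\bar s_i$ be the sum of $s_i(\pi)$ over all rounds, so that $\sum_i\bar s_i\le4\ell K$ by (3). Let $t_i^0$ be the least integer such that $\xi_{i,t}\le1$ for all $t\ge t_i^0$. Then $\mathbb Et_i^0\le\sum_t2(t+1)e^{-\Lambda-2t}\le1$.

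For $t\ge t_i^0$, we have $\pi_0(V_i^3(x_{i,t}))\le u_i$ and $\theta_i(x_{i,t})\ge\frac12e^{-2D(1+\|y_i-\mu_i\|)}$. Hence, in every round,

$$t_i\le t_i^0+2+2D(1+\|y_i-\mu_i\|)+\log(1+\bar s_i+Ku_i).$$

Lemma 5.1 gives $\mathbb E\|y_i-\mu_i\|\le2$, and Jensen's inequality gives

$$\mathbb E\sum_i\log(1+\bar s_i+Ku_i)\le K\log(2+4\ell+\ell^2).$$

Since the rounds share their streams, design $i$ uses $\Lambda+2\max t_i$ batches, where the maximum is over rounds. The expected total is $O(K[\Lambda+\log\ell])$, which is the stated bound. ∎

### A.7 Proof of Theorem 5.6

For the first term of the minimum, estimate every mean within distance $1$ using $\lceil\log(2K/\delta')\rceil$ batches each. With probability at least $1-\delta'$, the empirically best list has radius at most $r_k+4\beta_1$. Polishing it gives the result.

For the second term, let $c_i$ be the average of $L$ batches of design $i$. Let $H$ consist of all pairs $h=(S,a)$, where $S$ is a list and $a\in\{\rho(c_i-c_j)+3\beta_1:i,j\in[K]\}$. Order $H$ by increasing $a$, and note that $|H|\le K^{k+2}$. Define

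$$A_{h,i}=\{x:\min_{j\in S}\rho(x-c_j)\le a\},$$

intersected with $B(c_i,1)$ when $i\in S$. Run Algorithm 2 on fresh samples and polish the resulting list. Since $\log\log(K|H|)\le\log(k+3)+\log\log K$, Proposition 5.5 and Lemma 5.3 give the stated cost.

Fix an optimal list $S^*$ and designs $i^*,j^*$ with $M(i^*,j^*)=r_k$. With probability at least $1-\delta'$, the estimates $c_i$ of these at most $k+2$ designs have error at most $1$. Then $a^*=\rho(c_{i^*}-c_{j^*})+3\beta_1$ lies in $[r_k+\beta_1,\,r_k+5\beta_1]$, and $(S^*,a^*)$ is $0$-valid.

With conditional probability at least $1-3\delta'$, Algorithm 2 then returns a $6$-valid pair $(S,a)$ with $a\le a^*$. Validity gives $\|c_j-\mu_j\|\le7$ for $j\in S$, and $\min_{j\in S}\rho(\mu_i-c_j)\le a+6\beta_1$ for all $i$. Thus $r(S)\le r_k+18\beta_1$.

After polishing, the radius is at most $r_k+27\beta_1\le r_k+\epsilon$, and all suboptimality gaps are at most $\epsilon$. The total failure probability is at most $6\delta'<\delta$. ∎
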